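# Optimal Conformal Corrections for Label Noise beyond Invertible Classification Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When calibration labels are noisy, the coverage of a conformal prediction set on clean labels differs from its coverage on noisy labels. Clarkson, Xu, Cucuringu, Swan and Reinert bounded the error of estimating this gap for finitely many classes and an invertible noise matrix. We prove a smaller bound, extend it to arbitrary label spaces, and show that its dependence on the sample size and on the contamination level is minimax optimal. We then turn to regression, where the noise need not have a bounded inverse. We construct prediction sets that are valid for every sample size and every data distribution, and determine the smallest excess length that such validity allows. It is of order $n^{-2/5}$ under Laplace noise and $1/\log n$ under Gaussian noise. In the Gaussian case we find the exact constant, which for general sets is two thirds of the constant for intervals.

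## 1 Introduction

Split conformal prediction [21] turns a fitted model and a held-out sample into prediction sets with finite-sample coverage. If the held-out labels are corrupted, the guarantee applies to a corrupted test label, whereas one usually wants to cover the clean label.

When the corruption mechanism is known, the difference between the two coverages can be estimated and removed [2, 3, 15, 17]. The main theorem of Clarkson et al. [3, Theorem 4.1] bounds the error of this estimate for $K$ classes. The bound vanishes with the contamination level $\varepsilon$, but it grows like $\sqrt K$ even for uniform noise. It also requires a finite label set and an invertible noise matrix. For regression, Cohen et al. [4] estimate the clean threshold by numerical deconvolution, without a coverage guarantee.

This paper makes the following contributions.

- We give an estimator of the coverage gap whose error bound is smaller than that of [3] for every invertible noise matrix other than the identity. For uniform noise the gain is a factor of at least $\sqrt{\pi K}$. The estimator is defined on arbitrary label spaces, and the noise may depend on the features.
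- Under any known contamination of level $\varepsilon<1/2$, the error is at most $2\varepsilon/((1-2\varepsilon)\sqrt n)$. Together with the trivial bound $\varepsilon$, this is minimax optimal up to a universal constant.
- For additive noise in regression, we construct sets with distribution-free, finite-sample coverage and rate-optimal expected length. No bounded inverse is needed.
- For Gaussian noise we obtain the optimal constant, both among intervals and among all measurable sets.

Section 2 sets out the model and recalls the bound of [3]. Section 3 improves this bound and proves optimality. Section 4 treats regression. A fuller comparison with earlier work is given in Section 5, and three technical lemmas are proved in the Appendix.

## 2 Split Conformal Prediction with Noisy Labels

Let $(X_\ell,Y_\ell)$, $\ell=1,\dots,n+1$, be i.i.d. in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. We observe $Z_\ell=(X_\ell,\tilde Y_\ell)$ for $\ell\le n$, where the labels $\tilde Y_\ell\sim T_{X_\ell}(Y_\ell,\cdot)$ are drawn independently from a known Markov kernel $T$. For a fixed measurable score $S$, put
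$$C_q(x)=\{y:S(x,y)\le q\},\qquad F_1(q)=\mathbb P(Y\in C_q(X)),\qquad \tilde F(q)=\mathbb P(\tilde Y\in C_q(X)).$$
The *coverage gap* is $g=F_1-\tilde F$.

A *rule* is a jointly measurable prediction set $\widehat C_n(x)$ built from $Z_1,\dots,Z_n$ and independent randomness. Fix $\alpha\in(0,1)$. The rule is *valid* if
$$\mathbb P\big(Y_{n+1}\in\widehat C_n(X_{n+1})\big)\ge1-\alpha\quad\text{for every law of }(X,Y).$$

In [3], $\mathcal Y=[K]$, the kernel $T$ is an invertible matrix that does not depend on $x$, and $P_i=\mathbb P(Y=i)$ and $\tilde P_i=\mathbb P(\tilde Y=i)$ are known and positive. Their theorem states that a plug-in estimate of $g$, evaluated at an order statistic of the scores, has mean absolute error at most
$$C(n,\varepsilon)=\sum_{j=1}^K\tilde P_jv_j\Big((1-\tilde P_j)^n+\sqrt{\pi/(n\tilde P_j)}\Big),\qquad v_j=\sum_{i=1}^K|(T^{-1}-I)_{ji}|. \tag{1}$$
They write this in terms of the matrix $P_{ji}=\mathbb P(Y=j\mid\tilde Y=i)$. The form (1) follows from Bayes' rule, which gives $P_i(P^{-1})_{ji}=\tilde P_j(T^{-1})_{ji}$.

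We use two classical inequalities. For an empirical cdf $G_n$ of $n$ i.i.d. variables with cdf $G$, Massart [12] proved $\mathbb P(n\|G_n-G\|_\infty^2>s)\le2e^{-2s}$. As $\int_0^\infty\min(1,2e^{-2s})\,ds<1$, it follows that
$$\mathbb E\|G_n-G\|_\infty\le n^{-1/2}. \tag{2}$$
For a right-continuous square-integrable martingale $(\mathsf M_t)_{t\le t_0}$ started at zero, Dubins and Schwarz [6] proved
$$\mathbb E\sup_{t\le t_0}|\mathsf M_t|\le(2\,\mathbb E\mathsf M_{t_0}^2)^{1/2}. \tag{3}$$

## 3 The Coverage Gap on General Label Spaces

### 3.1 Estimation

Let $L_x(y,\cdot)$ be a signed kernel with total mass one and uniformly bounded total variation norm $\|\cdot\|$. Put $D_x=T_xL_x$ and
$$F_D(q)=\mathbb E\,D_X(Y,C_q(X)),\qquad g_D=F_D-\tilde F .$$
If $T$ has a bounded inverse, we take $L=T^{-1}$, so that $g_D=g$. Otherwise one can choose $L$ so that $D$ is a Markov kernel. Then $F_D(q)$ is exactly the clean coverage of the randomised set $\{y:D_x(y,C_q(x))>U_0\}$, with $U_0$ uniform on $[0,1]$. In either case
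$$\hat g_n(q)=\frac1n\sum_{\ell=1}^n(L_{X_\ell}-I)\big(\tilde Y_\ell,C_q(X_\ell)\big)$$
is unbiased for $g_D(q)$. For an invertible matrix this is the estimator underlying [15], an instance of the loss correction of [14]. It does not use the class probabilities.

**Theorem 3.1.** *Let $v(x,y)=\|(L_x-I)(y,\cdot)\|$. For every law of $(X,Y)$, every score and every $n$,*
$$\mathbb E\sup_q|\hat g_n(q)-g_D(q)|\le\frac{\min\big\{\|v\|_\infty,\ \sqrt{8\,\mathbb Ev(Z_1)^2}\big\}}{\sqrt n}. \tag{4}$$
*In the setting of (1), with $L=T^{-1}$, we also have*
$$\mathbb E\sup_q|\hat g_n(q)-g(q)|\le\sqrt{\frac3n}\sum_{j=1}^Kv_j\sqrt{\tilde P_j}\le\sqrt{\frac3\pi}\;C(n,\varepsilon). \tag{5}$$

These bounds are uniform in $q$, so they hold at any data-dependent threshold. Two examples come before the proof.

**Example 3.2 (Uniform noise).** Let $T=(1-\varepsilon)I+\frac\varepsilon K\mathbf 1\mathbf 1^T$ with $\varepsilon<1$. Every $v_j$ equals $v=\frac{2\varepsilon(K-1)}{(1-\varepsilon)K}$. The bound (4) is $v/\sqrt n$, while (1) is at least $v\sqrt{\pi K/n}$. For $K=1000$, $n=25000$ and $\varepsilon=0.2$, these are about $0.0032$ and $0.177$.

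**Example 3.3 (Huber contamination).** Let $T=(1-\varepsilon)I+\varepsilon Q$, where $\varepsilon<1/2$ and $Q$ is any known Markov kernel, possibly depending on $x$. The labels may be classes, vectors or functions. The inverse
$$L=\frac1{1-\varepsilon}\sum_{j\ge0}\Big(\frac{-\varepsilon}{1-\varepsilon}\Big)^jQ^j$$
has norm at most $1/(1-2\varepsilon)$, and $L-I=\varepsilon(I-Q)L$. Hence
$$\mathbb E\sup_q|\hat g_n(q)-g(q)|\le\frac{2\varepsilon}{(1-2\varepsilon)\sqrt n}. \tag{6}$$

*Proof of Theorem 3.1.* The measure $(L_{X_\ell}-I)(\tilde Y_\ell,\cdot)$ has mass zero. It therefore equals $\frac12v(Z_\ell)(\Gamma_\ell^+-\Gamma_\ell^-)$ for probability measures $\Gamma^\pm_\ell$. Independently over $\ell$, draw $Y_\ell^\pm\sim\Gamma_\ell^\pm$ and put $S_\ell^\pm=S(X_\ell,Y_\ell^\pm)$.

For the first bound, replace both scores by $+\infty$ with probability $1-v(Z_\ell)/\|v\|_\infty$. Let $G_n^\pm$ be the empirical cdfs of the two resulting i.i.d. samples. Then
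$$\hat g_n=\tfrac12\|v\|_\infty\,\mathbb E[G_n^+-G_n^-\mid Z_1,\dots,Z_n].$$
Jensen's inequality and (2) give the bound $\|v\|_\infty/\sqrt n$.

For the second bound, use the original scores, and let $(w_\ell,S_\ell')$ be $(v(Z_\ell),S_\ell^+)$ or $(-v(Z_\ell),S_\ell^-)$ according to a fair coin. Then $\hat g_n(q)$ is the conditional mean of $n^{-1}\sum_\ell w_\ell\mathbf 1\{S'_\ell\le q\}$ given the data. By Jensen's inequality and symmetrisation with independent signs $\sigma_\ell$, the left side of (4) is at most
$$\frac2n\,\mathbb E\sup_q\Big|\sum_\ell\sigma_\ell w_\ell\mathbf 1\{S'_\ell\le q\}\Big|.$$
Condition on all $(w_\ell,S'_\ell)$ and sort by $S'_\ell$. The sums become partial sums of a martingale, so (3) bounds the display by $\frac2n\mathbb E(2\sum_\ell w_\ell^2)^{1/2}\le(8\,\mathbb Ev(Z_1)^2/n)^{1/2}$.

For (5), write
$$\hat g_n(q)=\sum_{i,j}(T^{-1}-I)_{ji}\,\frac1n\sum_\ell\mathbf 1\{S(X_\ell,i)\le q,\ \tilde Y_\ell=j\}.$$
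Let $U_n$ be a uniform empirical cdf and $p=\tilde P_j$. By the quantile transform, the expected uniform error of the inner average is at most $\mathbb E\sup_{u\le p}|U_n(u)-u|$. If $p\ge1/3$, this is at most $\sqrt{3p/n}$ by (2). If $p<1/3$, apply (3) to the martingale $(U_n(u)-u)/(1-u)$ to get $\sqrt{2p/(n(1-p))}\le\sqrt{3p/n}$. Summing over $i$ and $j$ and comparing with (1) proves (5). ∎

**Remark 3.4.** Let $D$ be Markov and let $\tilde F_n$ be the empirical cdf of the noisy scores. Let $\hat q$ be the first point at which $\tilde F_n+\hat g_n$ reaches $1-\alpha+(1+\|v\|_\infty)/\sqrt n$, with $\hat q=\infty$ if this level is at least one. By right-continuity, (2) and (4), we have $\mathbb EF_D(\hat q)\ge1-\alpha$. This gives a valid rule on any label space.

### 3.2 Optimality

**Proposition 3.5.** *In each case below there are a feature space, a score and two laws with the same label marginal, under one of which any given estimator $\hat g$ satisfies $\mathbb E|\hat g-g(0)|\ge r_n$.*

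1. *For any kernel $T$ that does not depend on $x$, and any prescribed law of $Y$, one can take $r_n=\mathbb P(\tilde Y\ne Y)/(12\sqrt n)$.*
2. *For binary labels flipped with probability $\varepsilon\le1/2$, one can take $r_n=\frac16\min\{\varepsilon,\ \varepsilon/((1-2\varepsilon)\sqrt n)\}$.*

In Example 3.3 we have $|g|\le\varepsilon$. Thus part 2 and (6) determine the minimax error for the worst $Q$ within a factor of 12. By part 1, for $\varepsilon$ bounded away from $1/2$, the order $\varepsilon/\sqrt n$ is optimal for each individual feature-independent $Q$ that changes the label with probability bounded away from zero.

*Proof.* Suppose two laws of $Z_1$ have $\chi^2$-divergence at most $1/n$. Their $n$-fold products are then within total variation distance $\frac12\sqrt{e-1}<\frac23$. By Le Cam's two-point bound, the larger risk is at least one sixth of the difference between the two values of $g(0)$. Note also that the divergence of Bernoulli$(\frac12+h)$ from Bernoulli$(\frac12)$ is $4h^2$.

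For part 1, let $X=(Y,X')$ with $X'\sim\text{Bernoulli}(p)$ independent of $Y$. Let $S((y,x'),y')$ be $0$ if $x'=1$ and $y'=y$, and $1$ otherwise. Then $g(0)=p\,\mathbb P(\tilde Y\ne Y)$. Compare $p=\frac12$ with $p=\frac12+\frac1{2\sqrt n}$.

For part 2, let $Y$ be uniform, let the binary feature $X$ equal $Y$ with probability $\frac12+h$ independently of $Y$, and let $S(x,y)=\mathbf 1\{x\ne y\}$. Then $g(0)=2\varepsilon h$. The statistic $\mathbf 1\{X=\tilde Y\}$ is sufficient and has mean $\frac12+(1-2\varepsilon)h$. Compare $h=0$ with $h=\frac12\min\{1,1/((1-2\varepsilon)\sqrt n)\}$. ∎

## 4 Regression under Label Noise

When $T$ has no bounded inverse, bringing $D$ closer to the identity makes $L$ larger. We now find the cost of this trade-off for additive noise.

Let $\mathcal Y=\mathbb R$ and $\tilde Y=Y+\xi$. The noise $\xi$ is independent of $(X,Y)$ and has a known law $\nu$, with characteristic function $\varphi$ and a finite absolute moment of some positive order. For a pre-fitted model $\hat\mu$, put $R=Y-\hat\mu(X)$ and $\tilde R=R+\xi$, and use the score $|y-\hat\mu(x)|$.

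Validity is always required for all laws. Length is assessed at *regular* laws, meaning that:

- $R$ is independent of $X$ and has a finite absolute moment of some positive order;
- $R$ has an even Lipschitz density $f$ that is nonincreasing on $[0,\infty)$;
- $f'(q_*)$ exists and is negative, where $F_1(q_*)=1-\alpha$.

Gaussian, Laplace, logistic and Student residuals are examples. At a regular law, the shortest set with coverage $1-\alpha$ is $\hat\mu(x)+I_*$, where $I_*=[-q_*,q_*]$. With $|\cdot|$ denoting Lebesgue measure, put
$$\mathcal E_n=\mathbb E|\widehat C_n(X_{n+1})|-2q_*,\qquad c_f=|f'(q_*)|/f(q_*).$$
The rules constructed below depend only on $n,\alpha,\nu$ and $\hat\mu$. Constants $c,C>0$ and asymptotic notation may depend on $\alpha,\nu$ and $f$.

**Theorem 4.1.** *Suppose $|\varphi(t)|\ge c(1+|t|)^{-\beta}$ for some $\beta\ge0$, and put*
$$\rho_n=\begin{cases}1/n,&\beta<1/2,\\ (\log n)/n,&\beta=1/2,\\ n^{-2/(2\beta+1)},&\beta>1/2.\end{cases}$$

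*(a) There are valid interval-valued rules with $\mathcal E_n=O(\rho_n)$ at every regular law.*

*(b) Fix a regular law. If $\beta\ge1/2$, assume for some integer $N\ge1$ that $f(r)\ge c(1+|r|)^{-2N}$, and that $\varphi$ is $C^N$ on $|t|>1$ with $|\varphi^{(j)}(t)|\le C|t|^{-\beta}$ for $0\le j\le N$. Then every sequence of valid rules has $\liminf\mathcal E_n/\rho_n>0$.*

**Theorem 4.2.** *Let $\xi\sim\mathcal N(0,\sigma^2)$. Put $\mathfrak m=\pi^2$ for the class of interval-valued rules, and $\mathfrak m=2\pi^2/3$ for the class of all rules.*

*(a) The class contains valid rules such that, at every regular law,*
$$\limsup_n\ \mathcal E_n\log n\le\mathfrak m\,\sigma^2c_f .$$

*(b) At a regular law with $f(r)\ge ce^{-r^2/(2s_0^2)}$, every sequence of valid rules in the class satisfies*
$$\liminf_n\ \mathcal E_n\log n\ge\mathfrak m\,\sigma^2c_f\,\frac{s_0^2}{s_0^2+\sigma^2}.$$
*In particular, the constant in (a) is optimal whenever $\log f(r)=o(r^2)$ as $|r|\to\infty$.*

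The lower bounds hold at each fixed law. They therefore apply even to a valid rule that was designed with that law in mind.

**Example 4.3.** Laplace noise has $\beta=2$, so the optimal excess length at any Student residual law is of order $n^{-2/5}$. Huber noise $\nu=(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,\sigma^2)$ has $\varphi\ge1-\varepsilon$. Its optimal excess length is of order $1/n$ for every fixed $\varepsilon<1$, whereas Theorem 4.2 applies at $\varepsilon=1$.

We construct the rule and prove its validity, then bound its length, and finally prove the lower bounds.

### 4.1 Smoothing

Write $\hat k(t)=\int e^{\mathrm itx}k(x)\,dx$. We use two even integrable kernels whose transforms vanish for $|t|\ge1$. They are due to Bohman [1] and Vaaler [20], and for $|t|<1$ they satisfy
$$\hat k_B(t)=(1-|t|)\cos\pi t+\frac{\sin\pi|t|}\pi,\qquad \hat k_V(t)=\pi t(1-|t|)\cot\pi t+|t|.$$
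The kernel $k_B$ is a probability density, while $k_V$ is signed. For either kernel, let $d$ be the odd function with $d(x)=\int_x^\infty k$ for $x>0$.

**Lemma 4.4.** *For $x>0$ we have $0\le d(x)\le\min\{\frac12,Cx^{-3}\}$. Moreover $\mathfrak m(k):=2\int_{\mathbb R}x\,d(x)\,dx$ equals $\pi^2$ for $k_B$ and $2\pi^2/3$ for $k_V$.*

The proof is in the Appendix. For $\tau\ge1$ and $q\ge0$, put $k_\tau(x)=\tau k(\tau x)$ and $p_q=\mathbf 1_{[-q,q]}*k_\tau$. This function is continuous, and for $r\neq\pm q$,
$$p_q(r)=\mathbf 1_{[-q,q]}(r)+d(\tau(r-q))-d(\tau(r+q)). \tag{7}$$
Define a random set $A_q$ as follows.

- For $k_B$, let $A_q=[-q,q]+U/\tau$, where $U$ has density $k_B$.
- For $k_V$, let $A_q=\{r:p_q(r)>U_0\}$, where $U_0$ is uniform on $[0,1]$.

By (7) and Lemma 4.4, $p_q\le1$ everywhere, $p_q\ge0$ on $[-q,q]$, and $p_q(r)\ge-d(\tau(|r|+q))$ elsewhere. Since $\int p_q=2q$, both constructions satisfy
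$$\mathbb P(r\in A_q)=\max\{p_q(r),0\},\qquad \mathbb E|A_q|\le2q+\frac C{\tau(1+\tau q)^2}. \tag{8}$$

Assume that $\varphi$ has no zeros, and define the bounded real function
$$\psi_q(r)=\frac1\pi\int_{-\tau}^\tau\frac{\sin qt}t\,\frac{\hat k(t/\tau)}{\varphi(t)}\,e^{\mathrm itr}\,dt .$$
This is an integrated deconvolution kernel [18]. It plays the role of $L$ in Section 3, with $D$ given by convolution with $k_\tau$. By Fubini's theorem and Fourier inversion, $\mathbb E\psi_q(r+\xi)=p_q(r)$ for every $r$. Hence, for every law of $R$,
$$G(q):=\mathbb E\psi_q(\tilde R)=\mathbb Ep_q(R)\le\mathbb P(R\in A_q). \tag{9}$$
The smoothing is thus applied to the prediction set itself. Validity will need no bound on a smoothing bias.

### 4.2 Coverage

The rule of Remark 3.4 pays a margin as large as the estimation error. The next rule pays only the square of that error.

Split the noisy residuals into four blocks of size $m=\lfloor n/4\rfloor$, denoted $(\tilde R^{(b)}_t)_{t\le m}$ for $b=1,\dots,4$. Put $i_m=\lceil(1-\alpha/4)(m+1)\rceil$. If $i_m>m$, return $\mathbb R$. Otherwise return $\hat\mu(x)+A$, where $A$ is found in three steps.

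**Step 1 (range).** Fix $c_\alpha>0$ with $\mathbb P(|\xi|>c_\alpha)\le\alpha/8$. Let $M$ and $M'$ be $c_\alpha$ plus the $i_m$-th smallest absolute residual in blocks 1 and 2, respectively. Put
$$\kappa=8M/\alpha,\qquad B=1+\sup_{0\le q\le M}\|\psi_q\|_\infty,\qquad j_0=\lceil8B/\alpha\rceil.$$

**Step 2 (pilot).** With $\Pi$ the projection onto $[0,M]$, run the Robbins–Monro recursion [16]
$$\theta_1=0,\qquad\theta_{t+1}=\Pi\Big(\theta_t-\frac\kappa t\big(\psi_{\theta_t}(\tilde R_t^{(3)})-(1-\alpha)\big)\Big),\qquad t\le m .$$

**Step 3 (correction).** Set $e_m=0$. For $j=m,m-1,\dots$, put $q_j=\theta_{m+1}+\kappa e_j$ and proceed as follows.

- If $j\le j_0$, or $|e_j|>\alpha/4$, or $q_j\notin[0,M]$, *abort* with $A=[-M',M']$.
- Otherwise toss an independent coin. With probability $2/(j+1)$, *accept* with $A=A_{q_j}$, drawn with fresh randomness.
- If neither happens, continue with
$$e_{j-1}=e_j+\gamma_j\big(1-\alpha+e_j-\psi_{q_j}(\tilde R_j^{(4)})\big),\qquad\gamma_j=\frac2{j-1}.$$

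One may read $1-\alpha+e_j$ as the coverage that the remaining stages have to deliver. Let $J$ be the index at which Step 3 stops. Each update changes $e_j$ by at most $2B/j_0\le\alpha/4$, so $|e_J|\le\alpha/2$.

**Proposition 4.5.** *The rule is valid for every $n$ and every $\tau\ge1$. When $i_m\le m$, conditionally on blocks 1 and 3,*
$$\mathbb E\big[G(q_J)\mathbf 1_{\rm accept}+(1-\alpha+e_J)\mathbf 1_{\rm abort}\big]=1-\alpha. \tag{10}$$

*Proof.* We claim that, given the history on reaching stage $j$, the variable in (10) has mean $1-\alpha+e_j$. This is clear if stage $j$ aborts. Otherwise $\tilde R_j^{(4)}$ is independent of the history. By induction on $j$ and (9), the mean is
$$\frac2{j+1}G(q_j)+\frac{j-1}{j+1}\Big(1-\alpha+e_j+\gamma_j\big(1-\alpha+e_j-G(q_j)\big)\Big)=1-\alpha+e_j .$$
Taking $j=m$ gives (10).

The usual conformal guarantee for $|\tilde R|$ and a union bound give
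$$\mathbb P(|R_{n+1}|\le M')\ge1-3\alpha/8\ge1-\alpha+e_J .$$
The abort event and $e_J$ are independent of $(M',R_{n+1})$. Together with (9), this shows that the coverage is at least the left side of (10). ∎

### 4.3 Efficiency

**Proposition 4.6.** *Let $\tau=\tau_n\to\infty$ with $\tau\le n$. At every regular law,*
$$\mathcal E_n\le(1+o(1))\frac{\mathfrak m(k)\,c_f}{\tau^2}+O\Big(\frac Wn\Big),\qquad W=\int_{-\tau}^\tau\frac{dt}{(1+t^2)|\varphi(t)|^2}.$$

*Proof.* We first locate the smoothed quantile. The derivative $G'=2f*k_\tau$ is bounded and Lipschitz uniformly in $\tau$, and it converges uniformly to $F_1'=2f$. By (7), the oddness of $d$ and dominated convergence,
$$G(q_*)-(1-\alpha)=\frac2\tau\int d(x)\big(f(q_*+x/\tau)-f(q_*)\big)dx=\frac{\mathfrak m(k)f'(q_*)+o(1)}{\tau^2}.$$
So for large $n$ the equation $G(\theta_*)=1-\alpha$ has a solution with
$$2(\theta_*-q_*)=(1+o(1))\,\mathfrak m(k)\,c_f/\tau^2. \tag{11}$$

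The range $M$ is controlled by the next lemma, which is proved in the Appendix.

**Lemma 4.7.** *There is a constant $M_0$ such that the event $\Omega=\{F_1(M)\ge1-\alpha/2,\ M\le M_0\}$ satisfies $\mathbb E[(1+M)\mathbf 1_{\Omega^c}]=O(1/n)$. In particular $\mathbb EM'=O(1)$.*

By (8), the event $\Omega^c$ contributes $O(1/n)$ to the expected length. This is $O(W/n)$, because $W\ge\pi/2$. From now on we condition on block 1, and all estimates are uniform on $\Omega$.

For large $n$, the point $\theta_*$ lies in $[0,M]$, at a distance from both endpoints that is bounded away from zero. As $F_1$ is concave on $[0,\infty)$, for $q\in[0,M]\setminus\{\theta_*\}$ we have
$$\frac{F_1(q)-F_1(\theta_*)}{q-\theta_*}\ge\frac{F_1(M)-F_1(\theta_*)}{M-\theta_*}\ge\frac\alpha{3M}.$$
Since $G'\to F_1'$ uniformly, there is a constant $\Lambda$ such that, for large $n$ and $q\in[0,M]$,
$$G(q)-(1-\alpha)=s(q)(q-\theta_*),\qquad 2/\kappa\le s(q)\le\Lambda. \tag{12}$$

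Next, $\sin^2(qt)/t^2\le(1+q^2)/(1+t^2)$. Plancherel's theorem gives $\|\psi_q\|_2^2\le CW$ for $q\le M_0$, and the Cauchy–Schwarz inequality gives $B^2\le C\tau W$. The density of $\tilde R$ is at most $\|f\|_\infty$, so
$$V:=\sup_{q\in[0,M],\,|u|\le1}\mathbb E(\psi_q(\tilde R)-u)^2\le CW .$$

Consider the pilot, and let $a_t=\mathbb E(\theta_t-\theta_*)^2$. Projection does not increase the distance to $\theta_*$, so (12) gives
$$a_{t+1}\le(1-4/t)\,a_t+\kappa^2V/t^2 .$$
It follows that $a_{t+1}\le\kappa^2V/t$, directly for $t\le4$ and then by induction. Thus $z=\theta_{m+1}-\theta_*$ satisfies $\mathbb Ez^2=O(W/n)$.

In Step 3 we have $q_j-\theta_*=z+\kappa e_j$. Given the history and that an update is made at stage $j$, the mean of $e_{j-1}^2-e_j^2$ is at most
$$\begin{aligned}2\gamma_je_j\big(e_j-s(q_j)(z+\kappa e_j)\big)+\gamma_j^2V&\le2\gamma_j\big(\Lambda|z||e_j|-e_j^2\big)+\gamma_j^2V\\&\le\tfrac12\gamma_j\Lambda^2z^2+\gamma_j^2V .\end{aligned}$$
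Such an update requires the coins at stages $m,\dots,j$ to fail. Given $z$, it therefore has probability at most $\prod_{l=j}^m\frac{l-1}{l+1}=\frac{j(j-1)}{m(m+1)}$. Summing over $2\le j\le m$ yields
$$\mathbb Ee_J^2\le\tfrac12\Lambda^2\,\mathbb Ez^2+8V/m=O(W/n),\qquad \mathbb E(q_J-\theta_*)^2=O(W/n). \tag{13}$$
In the same way,
$$\mathbb P(J\le j_0)\le\frac{j_0(j_0+1)}{m(m+1)}=O(\tau W/n^2)=O(W/n).$$
Chebyshev's inequality and (13) control the other two causes of an abort. Hence $\mathbb P(\text{abort})=O(W/n)$.

By (10), $\big|\mathbb E[(G(q_J)-G(\theta_*))\mathbf 1_{\rm accept}]\big|\le\mathbb P(\text{abort})$. Also
$$G(q)-G(\theta_*)=G'(\theta_*)(q-\theta_*)+O\big((q-\theta_*)^2\big),$$
with $G'(\theta_*)$ bounded away from zero. Using (13), we obtain
$$\mathbb E[(q_J-\theta_*)\mathbf 1_{\rm accept}]=O(W/n).$$

The remainder in (8) is $O(\tau^{-3})$ when $q_J\ge\theta_*/2$. On the complementary event it is bounded, and that event has probability $O(W/n)$. Aborts contribute $2\,\mathbb EM'\,\mathbb P(\text{abort})=O(W/n)$. The expected length is therefore at most $2\theta_*+O(\tau^{-3}+W/n)$, and (11) completes the proof. ∎

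*Proof of Theorems 4.1(a) and 4.2(a).* Validity is Proposition 4.5. In Theorem 4.1, $W$ is $O(1)$, $O(\log\tau)$ or $O(\tau^{2\beta-1})$ in the three cases. Use $k_B$, with $\tau=\sqrt n$ if $\beta\le1/2$ and $\tau=n^{1/(2\beta+1)}$ otherwise.

For Gaussian noise, $W\le\pi e^{\sigma^2\tau^2}$. For large $n$ take $\sigma^2\tau^2=\log n-2\log\log n$, so that $W/n=O((\log n)^{-2})$. Use $k_B$ for intervals and $k_V$ for general sets. ∎

### 4.4 Lower Bounds

Fix a regular law and a valid rule with $\mathcal E_n<\infty$. Put
$$A=\widehat C_n(X_{n+1})-\hat\mu(X_{n+1}),\qquad P_n(r)=\mathbb P(r\in A),\qquad\Delta_n=P_n-\mathbf 1_{I_*},\qquad\lambda=f(q_*).$$
The set $A$ is independent of $R_{n+1}$, so the coverage is $\int P_nf$. Since $\Delta_n(\lambda-f)\ge0$ everywhere,
$$\lambda\mathcal E_n=\int|\Delta_n|\,|f-\lambda|+\int\Delta_nf. \tag{14}$$
The last term is the over-coverage, which is nonnegative by validity. In particular, the rules of Section 4.3 over-cover by at most $\lambda\mathcal E_n$. Regularity also gives
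$$|f(r)-\lambda|\ge c\min\big\{\big||r|-q_*\big|,1\big\}. \tag{15}$$

The alternatives below change only the residual density. They keep the law of $X$ and its independence from $R$. For an alternative density $f_1$, we write $\chi^2$ for the divergence of $f_1*\nu$ from $f*\nu$.

**Lemma 4.8.** *Let $f_1=f+\delta$ be a density with $|\delta|\le f$, $\int_{I_*}\delta=-\eta<0$ and $\chi^2\le1/n$. Then $\mathcal E_n\ge c\eta^2$.*

*Proof.* Let $a=\int_{A\triangle I_*}f$ and $b=\int_{A\triangle I_*}|f-\lambda|$. For $u\in(0,1]$, separating the points within $u$ of $\pm q_*$ and using (15) gives $a\le C(u+b/u)$. As $a\le1$, optimising over $u$ gives $a^2\le Cb$.

Write $\mathbb E_1$ for expectation under $f_1$. Validity under $f_1$ implies
$$1-\alpha\le\mathbb E_1\int_Af_1\le1-\alpha-\eta+2\,\mathbb E_1a.$$
By the Cauchy–Schwarz inequality and (14),
$$\eta^2/4\le(1+\chi^2)^n\,\mathbb Ea^2\le C\,\mathbb Eb=C\int|\Delta_n||f-\lambda|\le C\lambda\mathcal E_n .\qquad∎$$

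*Proof of Theorem 4.1(b).* For $\beta<1/2$, take $\delta=n^{-1/2}(1-\alpha-\mathbf 1_{I_*})f$. Convolution does not increase the divergence, so $\chi^2\le1/n$. Here $\eta=\alpha(1-\alpha)/\sqrt n$, and Lemma 4.8 applies.

For $\beta\ge1/2$ we use oscillating perturbations, as in the deconvolution lower bounds of [8]. Let $\zeta$ be a real Schwartz function with $\zeta(0)=1$ and $\hat\zeta$ supported in $1<|t|<2$. Fix $j_1\ge0$ such that $|\zeta(-2^{j+1}q_*)|\le\frac12$ for all $j\ge j_1$. For $h>0$ and a finite set $\mathcal J$ of integers $j\ge j_1$, put
$$\delta(r)=\delta_1(r-q_*),\qquad\delta_1(r)=-h\sum_{j\in\mathcal J}2^j\zeta'(2^jr).$$
Then $\int\delta=0$ and $\eta\ge h|\mathcal J|/2$. By the tail assumption, $|\delta|\le f$ once $h2^{\max\mathcal J}$ is below a small constant.

The functions $2^j\zeta'(2^j\cdot)$ have transforms supported in the disjoint sets $2^j<|t|<2^{j+1}$. These transforms and their first $N$ derivatives are bounded uniformly in $j$. Also $(f*\nu)(y+q_*)\ge c(1+y^{2N})^{-1}$. Plancherel's theorem gives
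$$\chi^2\le C\int(1+y^{2N})(\delta_1*\nu)(y)^2\,dy\le C\int\Big(|\hat\delta_1\varphi|^2+|(\hat\delta_1\varphi)^{(N)}|^2\Big)\le Ch^2\sum_{j\in\mathcal J}2^{j(1-2\beta)} .$$

If $\beta>1/2$, take a single $j$ with $2^j\asymp n^{1/(2\beta+1)}$ and $h=c2^{-j}$. If $\beta=1/2$, take all $j$ with $j_1\le j\le\frac14\log_2n$ and $h=c(n\log n)^{-1/2}$. For small $c$ and large $n$, Lemma 4.8 applies in both cases with $\eta^2\ge c'\rho_n$. ∎

The exact constant needs more than one alternative. We will show that validity forces $P_n$, rescaled near $q_*$, to be asymptotically band-limited. The following lemma then applies. Its second part is Bohman's inequality [1]. Its first part is a form of the extremal bound for band-limited minorants of $|x|$; compare [11, 20]. A proof is included in the Appendix.

**Lemma 4.9.** *Let $u$ be bounded and measurable, with $xu(x)$ nonnegative and integrable, and $\hat u(t)=\mathrm i/t$ for $|t|>1$. Then $2\int xu\ge2\pi^2/3$. If in addition $\mathbf 1\{x<0\}+u(x)$ agrees almost everywhere with a nonincreasing function, then $2\int xu\ge\pi^2$.*

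*Proof of Theorem 4.2(b).* Fix $0<s<s_0$, and put
$$\sigma_s^2=\frac{\sigma^2s^2}{\sigma^2+s^2},\qquad\tau=\frac{\sqrt{\log n}}{\sigma_s}.$$
Pass to a subsequence along which $\tau^2\mathcal E_n$ tends to its lower limit, which we may assume is finite. By (14) and (15),
$$\int\Delta_nf=O(\tau^{-2}),\qquad\int|\Delta_n(r)|\min\big\{\big||r|-q_*\big|,1\big\}\,dr=O(\tau^{-2}). \tag{16}$$
We claim that along this subsequence
$$\liminf\ \tau^2\int_0^\infty|\Delta_n||f-\lambda|\ge\tfrac12\mathfrak m\,|f'(q_*)|. \tag{17}$$
The same argument, reflected, applies on $(-\infty,0)$. Then (14) gives $\liminf\tau^2\mathcal E_n\ge\mathfrak m\,c_f$, and the theorem follows as $s\uparrow s_0$.

*Rescaling.* Pass to a further subsequence that attains the lower limit in (17) and along which $\Delta_n(q_*+x/\tau)$ converges weak-$*$ in $L^\infty(\mathbb R)$ to some $u$. Then $xu(x)\ge0$ almost everywhere. For each $b>0$,
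$$\tau^2\int_{|r-q_*|\le b/\tau}\Delta_n(\lambda-f)\,dr\longrightarrow|f'(q_*)|\int_{-b}^bxu(x)\,dx .$$
So the left side of (17), which is finite, is at least $|f'(q_*)|\int xu$. In particular $xu$ and $u$ are integrable. It remains to check the other hypotheses of Lemma 4.9.

*Undetectable alternatives.* Let $\mathsf n_s$ be the $\mathcal N(0,s^2)$ density. Put $w(r)=c_0(r+q_*)\mathsf n_s(r)$, with $c_0>0$ so small that $|w|\le f/2$. Fix $t$ with $|t|>1$ and let $\omega=t\tau$. For a complex number $\vartheta$ of modulus one, put
$$\delta(r)=\operatorname{Re}\big(\vartheta\,w(r)e^{\mathrm i\omega r}\big),\qquad f_1=f+\delta-f\int\delta .$$
Then $f_1$ is a density. With $\tilde s^2=s^2+\sigma^2$, Gaussian conditioning gives
$$\big|\big((we^{\mathrm i\omega\cdot})*\mathsf n_\sigma\big)(y)\big|=c_0\,\mathsf n_{\tilde s}(y)\,\Big|\frac{s^2y}{\tilde s^2}+q_*+\mathrm i\omega\sigma_s^2\Big|\,e^{-\omega^2\sigma_s^2/2}.$$
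Since $f*\mathsf n_\sigma\ge c\,\mathsf n_{\tilde s}$, we obtain
$$\chi^2+\Big(\int\delta\Big)^2=\int\frac{(\delta*\mathsf n_\sigma)^2}{f*\mathsf n_\sigma}\le C(1+\omega^2)\,n^{-t^2}.$$
As $t^2>1$, both $|\int\delta|$ and the total variation distance between the two laws of the sample are bounded by a negative power of $n$, uniformly in $\vartheta$.

Validity under $f_1$ therefore gives $\int P_n(f+\delta)\ge1-\alpha-o(\tau^{-2})$. By (16), $\int P_n\delta\ge-O(\tau^{-2})$. This holds for every $\vartheta$, so
$$\tau\int P_n(r)\,w(r)\,e^{\mathrm it\tau(r-q_*)}\,dr\longrightarrow0. \tag{18}$$

*The transform of $u$.* Substitute $P_n=\mathbf 1_{I_*}+\Delta_n$ in (18). Since $w(-q_*)=0$, integration by parts and the Riemann–Lebesgue lemma show that the term with $\mathbf 1_{I_*}$ tends to $w(q_*)/(\mathrm it)$.

The term with $\Delta_n$, restricted to $|r-q_*|\le b/\tau$, tends to $w(q_*)\int_{-b}^bu(x)e^{\mathrm itx}dx$. Outside this window, for $\tau\ge b$,
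$$|w(r)|\le C\min\{|r+q_*|,1\}\le\frac{C\tau}b\min\big\{\big||r|-q_*\big|,1\big\}.$$
By (16) the remaining contribution is at most $C/b$. Letting $b\to\infty$ gives $\hat u(t)=\mathrm i/t$. Lemma 4.9 now proves (17) with $\mathfrak m=2\pi^2/3$.

*Intervals.* Suppose $A$ is always an interval, and let $0\le r_0\le q_*/2\le r<r'$. If $A$ contains $r_0$ and $r'$, then it contains $r$. Hence $P_n(r)\ge P_n(r')-|\Delta_n(r_0)|$. Averaging over $r_0\in[0,q_*/2]$ and using (16) gives
$$P_n(r)\ge P_n(r')-O(\tau^{-2}),$$
uniformly in $r$ and $r'$. So the weak-$*$ limit $\mathbf 1\{x<0\}+u(x)$ of $P_n(q_*+x/\tau)$ has a nonincreasing version. The second part of Lemma 4.9 proves (17) with $\mathfrak m=\pi^2$. ∎

## 5 Discussion

Theorem 3.1 keeps the feature of [3] that the error bound vanishes with the contamination, and removes its growth in the number of labels. The corrections of Sesia et al. [17] and Bortolotti et al. [2] also apply to general invertible matrices, and the latter uses empirical process bounds to reduce the dependence on $K$. Penso et al. [15] obtain a high-probability bound free of $K$ for uniform noise. All three papers treat finitely many labels and control the error of the whole clean cdf, so their bounds do not vanish with $\varepsilon$.

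For regression, Einbinder et al. [7] give conditions under which ignoring the noise is conservative. Zhang et al. [22] study interval length and level corrections under an arbitrary Huber contaminant. The closest work to Section 4 is [4], which introduced deconvolution for this calibration problem. Section 4 supplies finite-sample validity together with matching upper and lower bounds on length.

Estimating a cdf under measurement error is a classical problem [5, 8, 19], and the change of rate at $\beta=1/2$ is known there. Mynbaev et al. [13] recently treated it without global smoothness. The rates above concern a different question, since the rule must remain valid at every law, including laws with atoms. Step 3 of our rule is related to the feedback update of adaptive conformal inference [10]. Randomised smoothing was used in conformal prediction, against adversarial features, in [9].

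Several questions remain. We assume throughout that the noise is known. The regression rules are randomised and split the sample, and their finite-sample constants have not been optimised. The lower bounds for ill-posed noise require tail conditions on the residuals. In particular, when residuals and noise are both Gaussian, Theorem 4.2 gives the order $1/\log n$ but leaves a gap between the constants.

## Appendix: Further Proofs

**Proof of Lemma 4.4.** Bohman's density is $k_B(x)=4\pi\cos^2(x/2)/(\pi^2-x^2)^2$, and the bounds on $d$ follow at once.

For $k_V$, let
$$H(z)=\frac{\sin^2\pi z}{\pi^2}\Big(\sum_{j\ne0}\frac{\operatorname{sgn}j}{(z-j)^2}+\frac2z\Big).$$
Vaaler [20, Lemma 5 and Theorem 6] shows that, on the real line, $|H|\le1$ and $|\operatorname{sgn}z-H(z)|\le(\sin\pi z/\pi z)^2$. He also shows that $H'/2$ is integrable, with $\int\frac12H'(z)e^{2\pi\mathrm itz}dz=\hat k_V(t)$. Thus $k_V(x)=H'(x/2\pi)/(4\pi)$, and for $x>0$,
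$$d(x)=\tfrac12\big(1-H(x/2\pi)\big)\in[0,\tfrac12].$$
The identity $\sum_j(z-j)^{-2}=\pi^2/\sin^2\pi z$ gives
$$1-H(z)=\frac{2\sin^2\pi z}{\pi^2}\Big(\frac1{2z^2}+\sum_{j\ge1}\frac1{(z+j)^2}-\frac1z\Big).$$
The bracket is the error of the trapezoidal rule for $\int_z^\infty y^{-2}dy$, so it is $O(z^{-3})$.

For either kernel, integration by parts gives
$$\hat k(t)=1+\mathrm it\,\hat d(t)=1-\tfrac12\mathfrak m(k)t^2+o(t^2).$$
The explicit transforms satisfy $\hat k_B(t)=1-\pi^2t^2/2+O(|t|^3)$ and $\hat k_V(t)=1-\pi^2t^2/3+O(|t|^3)$. This identifies $\mathfrak m(k)$. ∎

**Proof of Lemma 4.7.** The cdf $\tilde F$ of $|\tilde R|$ is continuous. Choose $x_0$ with $\tilde F(x_0)=1-3\alpha/8$. Then
$$F_1(x_0+c_\alpha)\ge\tilde F(x_0)-\alpha/8=1-\alpha/2.$$
Since $i_m\ge(1-\alpha/4)m$, Hoeffding's inequality gives $\mathbb P(M<x_0+c_\alpha)\le e^{-m\alpha^2/32}$.

For large $m$ we have $m-i_m+1\ge\alpha m/8$. The moment assumptions give $1-\tilde F(x)\le Cx^{-b}$ for some $b>0$. By a union bound over subsets of the block, there is a constant $x_1$ such that, for $x\ge x_1$,
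$$\mathbb P(M>x+c_\alpha)\le2^m(1-\tilde F(x))^{m-i_m+1}\le(x_1/x)^{b\alpha m/8}.$$
Take $M_0=2x_1+c_\alpha$. Integrating the tail shows that $\mathbb E[(1+M)\mathbf 1_{\Omega^c}]$ is exponentially small in $m$. Finally, $M'$ has the same law as $M$. ∎

**Proof of Lemma 4.9.** Let $\Phi_l(x)=\sum_{|j|<l}(1-|j|/l)e^{\mathrm ijx}\ge0$ be the Fejér kernel. The transform of $xu(x)$ is $-\mathrm i\hat u'(t)$. It equals $-1/t^2$ for $|t|>1$, and by continuity also for $|t|=1$. Hence
$$0\le\int xu(x)\Phi_l(x)\,dx=\int xu(x)\,dx-2\sum_{j=1}^{l-1}\frac{1-j/l}{j^2}.$$
Letting $l\to\infty$ gives $\int xu\ge\pi^2/3$.

In the monotone case, the integrability of $u$ implies that $\mathbf 1\{x<0\}+u(x)=\mathbb P(U>x)$ almost everywhere for some real random variable $U$. By Fubini's theorem,
$$\mathbb EU^2=2\int xu,\qquad\mathbb Ee^{\mathrm itU}=1+\mathrm it\,\hat u(t).$$
So the characteristic function of $U$ and its second derivative vanish for $|t|\ge1$. It follows that $U$ is uniform modulo $2\pi$, and that $\mathbb EU^2=\mathbb E[U^2\Phi_l(U-\pi)]$. Since $|U|\ge\operatorname{dist}(U,2\pi\mathbb Z)$,
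$$\mathbb EU^2\ge\frac1{2\pi}\int_{-\pi}^\pi x^2\,\Phi_l(x-\pi)\,dx .$$
By Fejér's theorem, the right side tends to $\pi^2$. ∎
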